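# Capacity and Area Laws for UAV-Enabled Over-the-Air Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) acting as a parameter server can approach distant devices and collect their gradients over the air while other devices compute. Existing designs locally minimize an upper bound on the learning error, so neither the best attainable error nor the true benefit of flying is known. We determine both for the asynchronous system of Zhai, Yuan, Wang and Yang. Over all adaptive trajectories, schedules, transmit amplitudes and learning rules, the dimension-free minimax squared error after $K$ slots is $(1+o(1))\,\delta^2\mathcal C^2/(\mu^2M^2K)$. Here $M$ is the number of devices, $\mu$ the strong convexity, $\delta$ the data heterogeneity, and $\mathcal C$ the value of a deterministic flight-planning problem. For fast devices, $\mathcal C$ is exactly proportional to an electrostatic capacity of the layout, and the UAV should hover according to the equilibrium charge. For slow devices, $\mathcal C^2$ is governed by the area that they occupy. On a densely populated disc, flight beats a fixed server by a factor of at most $\pi^2/4$ in the first regime and at most $4$ in any regime. Both constants are sharp, and under channel inversion the gain disappears. We also give finite-horizon bounds that identify which stragglers to abandon.

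## I. Introduction

In over-the-air federated learning (FL), devices transmit their gradients simultaneously and the channel adds them [2]. The accuracy of the sum is limited by the weakest link. This straggler problem has motivated mounting the server on a UAV.

Fu *et al.* [3] design a UAV trajectory for the time-averaged aggregation error. Zhong *et al.* [4] combine partial sums collected along a tour. Zhai *et al.* [1] introduce the asynchronous system studied here, in which the UAV keeps flying while recently served devices compute. They derive a convergence bound and optimize it over the trajectory, device selection and amplitudes. Related UAV designs appear in [5], [6], and [7] treats path gains that vary outside the server's control.

These works leave the underlying design question open. The bound in [1, Prop. 2] does not vanish as training continues, and the resulting nonconvex problem is solved only locally. Lower bounds are known for optimization over one static link [8] and for estimation over an equal-gain multiple-access channel [9], but neither setting has any geometry. To our knowledge, no converse is known for a server that chooses its channels by moving.

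Our contributions are as follows.

- We find the minimax error of the system of [1], including its leading constant, for every layout, speed limit and set of computing times (Theorem 1). There is no error floor, and the optimal scheme does not invert the channel slot by slot.
- We give finite-horizon bounds that match up to absolute constants after a transient. They quantify the trade-off between device selection and channel noise (Theorem 2).
- We evaluate the constant. It obeys a capacity law when the UAV moves little during one local computation (Theorem 3), and an area law when it can tour the layout in that time (Theorem 4).
- We obtain sharp limits on the gain from mobility on a disc, and its order on a grid for every speed and computing time (Corollaries 1 and 2).

Several ingredients are borrowed. Combining signals along a tour comes from [4], and hovering solutions obtained by duality appear in wireless power transfer [10]. Our duality is analogous to Elfving's theorem [11] and to the hardest-subproblem principle [12]. We also use the step sizes of [13] and the standard conditioning of Haar matrices, as in [14].

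The exact results concern the uncoded transceiver of [1]. Proposition 2 treats arbitrary memoryless encoders of stochastic gradients. Coding of exact gradients, and encoders with memory, are not covered.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\Pi$ is the projection orthogonal to the all-ones vector $\mathbf 1$. $\mathcal P(A)$ is the set of probability vectors supported on $A$. The symbols $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## II. System Model

### A. Federated Learning System

The devices $\mathcal M=\{1,\dots,M\}$, $M\ge2$, hold differentiable losses $f_m:\mathbb R^D\to\mathbb R$. The server seeks the minimizer $x^\star$ of $F=\frac1M\sum_mf_m$. Device $m$ needs $c_m\ge0$ slots to compute a gradient, and we put $T_m=c_m+1$.

### B. UAV-Assisted Communication System

Device $m$ is at the ground point $w_m$, and the UAV flies at altitude $H>0$. A *plan* of length $N$ consists of positions $q(k)$ and selected sets $\mathcal M_k$, $1\le k\le N$, subject to the constraints of [1]:

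- The flight starts and ends at a given point $q_F$. Its speed is at most $v>0$ per slot, and its acceleration is at most $a_{\max}\in(0,\infty]$.
- Any $T_m$ consecutive slots contain at most one selection of device $m$.
- Any $S$ consecutive slots contain at least one selection of each device. We assume that this staleness bound satisfies $S>\max_mT_m$.

All links are line-of-sight. With reference gain $g_0$, peak power $P_0$ and noise power $\sigma_n^2$, the normalized amplitude gain is

$$\gamma_m(q)=\frac{\rho}{\|q-w_m\|},\qquad \rho^2=\frac{g_0P_0}{\sigma_n^2}.$$

Each device holds the gradient $g_m$ of $f_m$ at the last model it received, initially $0$. When selected, it reports the mean and variance of the entries of $g_m$ without error and transmits the normalized gradient. In real coordinates, the channel of [1] is

$$y(k)=\sum_{m\in\mathcal M_k}\gamma_m(q(k))\,b_m(k)\frac{\Pi g_m}{\|\Pi g_m\|}+z(k),\tag{1}$$

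where $|b_m(k)|\le1$, $0/0=0$, and the $z(k)\sim\mathcal N(0,I/D)$ are independent. Each selected device then receives a model over an error-free downlink.

A *policy* chooses the positions, selections, amplitudes and models, and outputs an estimate $\hat x$ after $K$ slots. Every choice may be randomized and may use everything the server has seen, including the current reports in the case of amplitudes. Different devices may receive different models. The realized flight and schedule must always form a plan.

## III. UAV-Enabled Over-the-Air Framework

### A. Motivation

Conventional designs try to give all selected devices equal weight in every slot. Learning only needs equal weights in total. A distant device can therefore keep transmitting and accumulate its weight along the flight. To exploit this, we first note that plans can be concatenated.

**Lemma 1.** *There is an integer $\tau\ge2S$, depending only on $v,a_{\max},S$, such that any two plans can be joined by inserting any number of slots not less than $\tau$ and adding selections. A plan can be padded at either end in the same way.*

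*Proof.* In bounded time the UAV can brake, reposition, and reach $q_F$ with any admissible velocity. It hovers during the remaining slots. We may assume that each device is selected in both plans. If at least $S^2$ slots are inserted, the gap between its last selection in one plan and its first in the next is a sum of terms $S-1$ and $S$. Both are at least $T_m$, so we add selections at these spacings. Padding is joining with a one-slot plan. ∎

### B. Proposed Scheme

A *design* for a nonempty set $A\subseteq\mathcal M$ is a plan of some length $N$, with receive weights $u\in\mathbb R_+^N$, such that

$$W_m:=\sum_{k:\,m\in\mathcal M_k}u_k\gamma_m(q(k))\ge1\quad\text{for all }m\in A.$$

Its cost is $(N+\tau)\|u\|^2$. Let $\mathcal C(A)^2$ be the infimum of this cost, and put $\mathcal C=\mathcal C(\mathcal M)$ and $\mathcal C(\varnothing)=0$.

**Algorithm 1.** Given a design for $A$, start from $x=0$ and run $n=\lfloor K/(N+\tau)\rfloor$ epochs. An epoch consists of at least $\tau$ connecting slots followed by the plan. Throughout it, every selected device is sent the current $x$.

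1. During the connecting slots each device is selected at least twice. The server thus learns $(I-\Pi)g_m$ and $\|\Pi g_m\|$ for $g_m=\nabla f_m(x)$. Put $G=\max_m\|\Pi g_m\|$.
2. At its selections in the plan, device $m\in A$ uses the constant amplitude $b_m=\|\Pi g_m\|/(GW_m)$. All other amplitudes are zero.
3. Update $x\leftarrow x-\eta\hat g$, where

$$\hat g=\frac1{|A|}\Big(G\sum_ku_ky(k)+\sum_{m\in A}(I-\Pi)g_m\Big)=\frac1{|A|}\sum_{m\in A}g_m+\frac{G}{|A|}\sum_ku_kz(k).\tag{2}$$

The output is the last $x$. The step sizes $\eta$ are given in Appendix C.

## IV. Convergence Analysis

### A. Assumptions

**Assumption 1.** $F$ is $L$-smooth and $\mu$-strongly convex, and $\|x^\star\|\le R_0$.

**Assumption 2.** $\|\nabla f_m(x)-\nabla F(x)\|\le\delta$ for all $m$ and $x$.

Apart from the initial radius, these are Assumptions 1, 2 and 5 of [1]. We fix $\delta>0$, $\kappa=L/\mu\ge2$ and $R_0\ge\delta/\mu$, and study

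$$\mathcal E(K)=\sup_D\ \inf_{\text{policy}}\ \sup_{f_1,\dots,f_M}\mathbb E\|\hat x-x^\star\|^2 .$$

Our upper bounds hold in every dimension, while the lower bounds take $D$ large relative to $K$. Large $D$ prevents the exact scalar reports from replacing the uplink.

### B. Convergence Analysis

For $\lambda\in\mathbb R_+^M$, define

$$I_N(\lambda)=\max_{\text{plans of length }N}\ \sum_{k=1}^N\Big(\sum_{m\in\mathcal M_k}\lambda_m\gamma_m(q(k))\Big)^2 .\tag{3}$$

This is the most signal energy that the UAV can collect about a perturbation spread over the devices with weights $\lambda$.

**Proposition 1.** *The limit $\Phi(\lambda)=\lim_N I_N(\lambda)/N$ exists, and $I_N\le(N+\tau)\Phi$. The function $\sqrt\Phi$ is convex and positively homogeneous, and*

$$\mathcal C(A)^{-2}=\min_{\lambda\in\mathcal P(A)}\Phi(\lambda).\tag{4}$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *Under Assumptions 1 and 2,*

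$$\lim_{K\to\infty}K\,\mathcal E(K)=\frac{\delta^2\,\mathcal C^2}{\mu^2M^2}.$$

*Algorithm 1 approaches this constant as its design cost approaches $\mathcal C^2$. The lower bound holds even if every $f_m$ is $L$-smooth and $\mu$-strongly convex.*

*Proof.* See Appendices B and C. ∎

At a finite horizon it can pay to abandon some devices. Put

$$\omega_K=\frac1M\min_{A\subseteq\mathcal M}\max\Big\{M-|A|,\ \frac{\mathcal C(A)}{\sqrt K}\Big\}.\tag{5}$$

**Theorem 2.** *There is an $N_*$, independent of $\rho,\mu,L,\delta,R_0$, such that whenever $K\ge N_*$ and $\omega_K\le1/2$,*

$$c\,\frac{\delta^2\omega_K^2}{\mu^2}\le\mathcal E(K)\le C\,\frac{\delta^2\omega_K^2}{\mu^2}+R_0^2\exp\Big(-\frac{c}{\kappa(\omega_K^2+N_*/K)}\Big).$$

*The upper bound is attained by serving only a set $A$ that minimizes (5).*

*Proof.* See Appendices B and C. ∎

**Remark 1.** If $S\ge2\max_mT_m$, then $\mathcal C$ does not depend on $S$. Indeed, any $S$-slot window that misses device $m$ admits an extra selection in its $T_m$-th slot, and extra selections cannot decrease (3). In this range, the tension between staleness and aggregation quality observed in [1] is not a first-order limit of the system.

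The constant $\mathcal C$ also limits other transceivers. Suppose that each computed gradient carries independent zero-mean noise of norm at most $s$, and that there are no scalar reports. Let a selected device transmit any vector of norm at most one that depends on its pending gradient and the server's history. Write $\mathcal E'(K)$ for the resulting minimax error.

**Proposition 2.** *With $\Gamma=\max_q\sum_m\gamma_m(q)^2$, every limit point of $\mu^2M^2K\mathcal E'(K)/\mathcal C^2$ lies between $s^2$ and $(\delta+s+2LR_0)^2+s^2\Gamma$.*

*Proof.* See Appendix D. ∎

## V. System Optimization

We now evaluate $\mathcal C$ when all devices have the same $T_m=T$.

### A. The Capacity Law

The free-space amplitude $1/\|q-w\|$ is the Coulomb kernel. Define

$$\operatorname{Cap}=\min\Big\{\int d\nu:\ \int\frac{d\nu(q)}{\|q-w_m\|}\ge1\ \text{ for all }m\Big\},\tag{6}$$

where $\nu$ ranges over nonnegative measures on the flight plane. This is the least charge that raises every device to unit potential. It is the classical Newtonian capacity [15], with the charge confined to altitude $H$. We call a minimizer an *equilibrium charge*.

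**Theorem 3.** *For every layout,*

$$\max\{1,\ Te^{-v(T-1)/H}\}\operatorname{Cap}^2\le\rho^2\mathcal C^2\le T\operatorname{Cap}^2 .$$

*In particular, if $T=1$, then $\mathcal C=\operatorname{Cap}/\rho$ at every speed. Some equilibrium charge has at most $M$ atoms. The upper bound is approached by hovering at these atoms for times proportional to their charges, with a constant receive weight.*

*Proof.* See Appendix E. ∎

**Remark 2.** By (9) below, restricting $\nu$ to a grid of spacing $\epsilon H$ over the layout changes (6) by a factor of at most $e^{\epsilon}$. For $T=1$, one linear program therefore solves the joint trajectory, scheduling and power problem globally, to any accuracy.

### B. The Area Law

When $T>1$, the UAV can serve one group while another computes. The next result bounds what this asynchrony can achieve. A layout is *$\Delta$-dense* in $\Omega$ if it lies in $\Omega$ and every point of $\Omega$ is within $\Delta$ of a device.

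**Theorem 4.**

*(a) Let $P$ be a largest set of devices with pairwise distances at least $H$. At every speed,*

$$\rho^2\mathcal C^2\ge T|P|H^2/292 .$$

*If some $T$-periodic flight is above each device of $P$ in some slot, then $\rho^2\mathcal C^2\le2T|P|H^2$.*

*(b) Let $\Omega$ be compact, with area $|\Omega|=\pi R^2>0$. If the layout is $\Delta$-dense in $\Omega$, then at every speed*

$$\rho^2\mathcal C^2\ge e^{-\Delta/H}\,\frac T4\big(\sqrt{R^2+H^2}+H\big)^2\ge e^{-\Delta/H}\,\frac{T|\Omega|}{4\pi}.$$

*Conversely, fix $\Omega,v,a_{\max}$ and $\epsilon>0$. If $H$ is small enough and $T$ is large enough, every layout in $\Omega$ satisfies $\rho^2\mathcal C^2\le(1+\epsilon)T|\Omega|/(4\pi)$.*

*Proof.* See Appendix E. ∎

Up to absolute constants, $|P|H^2$ is the area of the $H$-neighborhood of the layout.

## VI. Mobility Gain

The proof of Theorem 1 also covers a server fixed at $q$, for which $\Phi(\lambda)=(\sum_m\lambda_m\gamma_m(q))^2/T$. The best fixed server at altitude $H$ thus has

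$$\mathcal C_{\rm fix}^2=T\rho^{-2}\min_q\max_m\|q-w_m\|^2 .$$

The *mobility gain* $\mathcal G=\mathcal C_{\rm fix}^2/\mathcal C^2$ is the factor by which flight shortens training at high accuracy.

Call a policy *aligned* if, in each slot, $\gamma_mb_m/\|\Pi g_m\|$ is the same for all transmitting devices. This covers channel inversion with any rule for excluding weak devices.

**Corollary 1.** *Let the layout be $\Delta$-dense in a disc of radius $R$, and put $\varphi=\arctan(R/H)$. At every speed, the gain is bounded as follows.*

| Policies | Upper bound on the gain | Limit as $H/R\to0$, $\Delta/H\to0$ |
|---|---|---|
| Aligned, any $T$ | $e^{\Delta/H}$ | $1$ |
| All, $T=1$ | $e^{\Delta/H}(\varphi/\sin\varphi)^2$ | $\pi^2/4$ |
| All, any $T$ | $4e^{\Delta/H}/(1+\cos\varphi)^2$ | $4$ |

*All three limits are attained, the last as $T\to\infty$.*

For example, take $R=500$ m and $H=100$ m. In the dense limit the gain is below $1.97$ for $T=1$ and below $2.80$ for every $T$.

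**Corollary 2.** *Let $M\ge4$ devices form a $\sqrt M\times\sqrt M$ grid of spacing $a$, with $H\le a\sqrt M$ and $a_{\max}=\infty$. For all $v$ and $T$,*

$$\mathcal G\asymp1+\frac{n_v}{M}\Big(\frac aH\Big)^2,\qquad n_v=\min\Big\{M,\ T,\ 1+\frac{vT}a\Big\}.$$

*Proofs.* See Appendix F. ∎

Up to constants, $n_v$ counts the devices that the UAV can overfly during one computation. A large gain requires the spacing to exceed the altitude by much more than $\sqrt{M/n_v}$.

## VII. Conclusions

We determined the minimax error of UAV-enabled over-the-air asynchronous FL with the uncoded transceiver. The optimal scheme equalizes device weights over a whole flight. Its error is governed by capacity for fast devices and by area for slow ones. For general layouts between these regimes, the constant is given exactly by (4), but we do not have an efficient algorithm for evaluating it.

## Appendix A: Proof of Proposition 1

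Lemma 1 gives $I_K\ge\lfloor K/(N+\tau)\rfloor I_N$. Hence $I_K/K$ converges to $\Phi=\sup_NI_N/(N+\tau)$.

The function $\sqrt{I_N/N}$ is a maximum of norms of linear functions of $\lambda$, and it is $(\rho/H)$-Lipschitz in $\ell_1$. So $\sqrt\Phi$ is convex and homogeneous, and the convergence is uniform on $\mathcal P(A)$. Hovering at $q_F$ shows that $\Phi>0$ there.

For any design and any $\lambda\in\mathcal P(A)$, the Cauchy–Schwarz inequality gives

$$1\le(\lambda\cdot W)^2\le\|u\|^2I_N(\lambda)\le(N+\tau)\|u\|^2\,\Phi(\lambda).$$

Thus $\mathcal C(A)^{-2}\le\min\Phi$.

For the reverse inequality, fix $N$ large and put $\iota=\min_{\mathcal P(A)}I_N>0$. Let $\mathcal Z$ be the compact set of pairs $(W,V)$, with $V=\|u\|^2$, arising from plans of length $N$ and $u\in[0,\rho/H]^N$. Maximizing over each $u_k$ shows that

$$I_N(\lambda)=\max_{(W,V)\in\mathcal Z}(2\lambda\cdot W-V),\qquad\lambda\in\mathcal P(A).$$

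By the minimax theorem, some convex combination of points of $\mathcal Z$ satisfies $2\min_AW_m-V=\iota$. Approximate its coefficients by fractions with denominator $j$, and join the corresponding $j$ plans. For any prescribed $\epsilon\in(0,\iota)$, this gives a weighted plan of length $j(N+\tau)-\tau$ with

$$2w-V\ge j(\iota-\epsilon),\qquad w=\min_AW_m .$$

Since $w^2/V\ge2w-V$, dividing $u$ by $w$ gives a design of cost at most $(N+\tau)/(\iota-\epsilon)$. Let $\epsilon\to0$ and then $N\to\infty$. ∎

## Appendix B: Lower Bounds in Theorems 1 and 2

There are two obstacles. The scalar reports have infinite precision, and normalization amplifies any gradient that the server manages to make small. Lemma 2 handles the first, and a localized perturbation handles the second.

**Lemma 2.** *Let $z_0,\dots,z_K$ be independent $\mathcal N(0,I/D)$ vectors in $\mathbb R^{D-1}$, and let $\theta=rz_0$. An observer is told their Gram matrix. It then adaptively interleaves at most $Q$ exact queries $\langle\theta,p\rangle$ with the observations $\alpha_k\theta+z_k$, $1\le k\le K$, choosing each $p$ and $\alpha_k$. Suppose that $\sum_k\alpha_k^2\le J$ always. Then, uniformly over observers as $D\to\infty$,*

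$$\mathbb E\big[\|\hat\theta-\theta\|^2\,1_{\{\|\theta\|\le2r\}}\big]\ge\frac{1-o(1)}{r^{-2}+J}.$$

*Proof.* By rotational invariance, write $z_k=OBe_k$. Here $B$ is the square root of the Gram matrix padded with zero rows, and $O$ is an independent Haar orthogonal matrix.

Observation $k$ reveals $Oh_k$, where $h_k=B(r\alpha_ke_0+e_k)$. Strengthen each exact query so that it reveals $O^{\mathsf T}p$. Let $\mathcal A$ be the span of the vectors $h_k$ and $O^{\mathsf T}p$ obtained so far. The history determines $O$ on $\mathcal A$. It is unchanged when $O$ is multiplied on the right by an orthogonal map fixing $\mathcal A$ pointwise. Given the history, $O$ is therefore a Haar isometry from $\mathcal A^\perp$ to $(O\mathcal A)^\perp$. This has two consequences.

First, the conditional mean squared error is at least $r^2\operatorname{dist}(Be_0,\mathcal A)^2$.

Second, an exact query adds to $\mathcal A$ either nothing or a unit vector $t_j$ uniform in the current $\mathcal A^\perp$. The $t_j$ are orthonormal. If $\Pi_0$ projects onto the first $K+1$ coordinates, then $\zeta=\sum_j\|\Pi_0t_j\|^2$ satisfies

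$$\mathbb E\zeta\le\frac{Q(K+1)}{D-1-K-Q}\to0 .$$

At the end, $\mathcal A$ is spanned by the $h_k$ and $t_j$. Any $h=Be_0-\sum_kd_kh_k$ lies in the range of $\Pi_0$. Its squared distance from the span of the $t_j$ is thus at least $(1-\zeta)\|h\|^2$. Moreover,

$$\|h\|^2\ge\sigma_{\min}(B)^2\big[(1-r\,d\cdot\alpha)^2+\|d\|^2\big]\ge\frac{\sigma_{\min}(B)^2}{1+r^2J}.$$

Finally, $B^{\mathsf T}B\to I$ in probability, and the event $\|\theta\|\le2r$ is determined by $B$. ∎

**Lemma 3.** *For all $K$, all $\lambda\in[0,1]^M$ and all $0<\epsilon\le1/4$,*

$$\mathcal E(K)\ge\frac{\delta^2\|\lambda\|_1^2}{(1+\epsilon)^2\mu^2M^2}\cdot\frac1{C\epsilon^{-4}+(1-3\epsilon)^{-2}I_K(\lambda)}.\tag{7}$$

*Proof.* Choose $p_m\perp\mathbf 1$ with $\sum_mp_m=0$ and $\|p_m\|=(1-\epsilon)\delta$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. Put $\mu'=(1+\epsilon)\mu$ and $r_1=\epsilon\delta/(2\mu)$. For $\theta\perp\mathbf 1$, let

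$$\psi(x)=\langle\theta,x\rangle\,\chi(\|\Pi x\|^2/r_1^2),\qquad f_m(x)=\tfrac{\mu'}2\|x\|^2+\langle p_m,x\rangle+\lambda_m\psi(x).$$

For an absolute $C_1\ge1$, we have $\|\nabla\psi\|\le C_1\|\theta\|$ and $\|\nabla^2\psi\|_{\rm op}\le C_1\|\theta\|/r_1$. Put $r=\epsilon^2\delta/(4C_1)$ and suppose that $\|\theta\|\le2r$. Then $\|\nabla\psi\|\le\epsilon\delta$ and $\|\nabla^2\psi\|_{\rm op}\le\epsilon\mu$. So every $f_m$ is $\mu$-strongly convex and $L$-smooth, and Assumption 2 holds. The minimizer is

$$x^\star=-\frac{\|\lambda\|_1}{M\mu'}\,\theta,$$

because this point has norm at most $r_1/4$, where $\nabla\psi=\theta$. In particular, $\|x^\star\|\le R_0$.

If $\|\Pi x\|\ge r_1$, then $\nabla f_m(x)$ does not depend on $\theta$. Otherwise,

$$\|\Pi\nabla f_m(x)\|\ge(1-\epsilon)\delta-\mu'r_1-\epsilon\delta\ge(1-3\epsilon)\delta .$$

Draw $\theta$ as in Lemma 2 on $\mathbf 1^\perp$. When $\|\theta\|\le2r$, the observer can simulate any policy with $Q=M(K+1)$ queries, as follows. It knows $\|\theta\|$, and it queries each $\langle\theta,p_m\rangle$ and each $\langle\theta,x\rangle$ for the models $x$ held by selected devices. These values determine all reports. They also determine each gradient up to the term $\lambda_m\chi_m\theta$, where $\chi_m$ is the value of the cutoff at that device's model.

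After known vectors are subtracted, (1) becomes $\alpha_k\theta+z(k)$, with

$$\alpha_k=\sum_{m\in\mathcal M_k}\frac{\gamma_mb_m}{\|\Pi g_m\|}\lambda_m\chi_m,\qquad|\alpha_k|\le\frac{\sum_{m\in\mathcal M_k}\lambda_m\gamma_m(q(k))}{(1-3\epsilon)\delta}.\tag{8}$$

The component of $z(k)$ along $\mathbf 1$ is independent noise, which the observer generates itself. When $\|\theta\|>2r$, set $\alpha=0$.

Every realized flight is a plan, so $\sum_k\alpha_k^2\le I_K(\lambda)/((1-3\epsilon)\delta)^2$. Lemma 2 now gives (7). ∎

For Theorem 1, take $\lambda$ minimizing (4) with $A=\mathcal M$. Let $K\to\infty$ and then $\epsilon\to0$ in (7).

For Theorem 2, we build $\lambda$ greedily from $0$. While $\|\lambda\|_1<M\omega_K$, the set $A=\{m:\lambda_m<1\}$ satisfies $M-|A|<M\omega_K$. By (5), $\mathcal C(A)\ge M\omega_K\sqrt K$. By (4), some $\lambda'\in\mathcal P(A)$ has $\sqrt{\Phi(\lambda')}\le1/(M\omega_K\sqrt K)$. Add a multiple of $\lambda'$ until a new coordinate reaches $1$ or the total mass reaches $M\omega_K$.

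This stops after at most $M$ steps with $\|\lambda\|_1=M\omega_K$. Subadditivity of $\sqrt\Phi$ gives $\Phi(\lambda)\le1/K$, so $I_K(\lambda)\le2$ for $K\ge\tau$. Apply (7) with $\epsilon=1/4$. ∎

## Appendix C: Upper Bounds in Theorems 1 and 2

Put $\beta=\|u\|^2/|A|^2$. Given $x$, the estimate (2) has variance at most $\beta(\delta+\|\nabla F(x)\|)^2$. Since $\sum_m(\nabla f_m-\nabla F)=0$, its bias has norm at most $b=\delta(M-|A|)/|A|$.

*Theorem 1.* Take $A=\mathcal M$, so that $b=0$. Use $\eta=1/(\mu j)$ for $j=\lceil\kappa\rceil,\lceil\kappa\rceil+1,\dots$. An exact gradient step contracts the distance to $x^\star$ by $1-1/j$. For any $\epsilon>0$, the mean squared errors $e_j$ therefore satisfy

$$j^2e_{j+1}\le\big[(j-1)^2+(1+1/\epsilon)\beta\kappa^2\big]e_j+(1+\epsilon)\beta\delta^2/\mu^2 .$$

Since $\sum_jj^{-2}<\infty$, this first gives $(j-1)^2e_j=O(j)$. Substituting back gives $\limsup_j je_j\le(1+\epsilon)\beta\delta^2/\mu^2$, uniformly in $D$ and the losses. Letting $\epsilon\to0$,

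$$\limsup_K K\mathcal E(K)\le\frac{(N+\tau)\|u\|^2\delta^2}{\mu^2M^2}.$$

Now minimize over designs.

*Theorem 2.* For each nonempty $A$, fix a design of cost at most $2\mathcal C(A)^2$. Let $N_*$ be the largest $N+\tau$ among them. Changing $\rho$ only rescales $u$, so $N_*$ can be chosen independently of $\rho$.

Let $A$ minimize (5). Then $|A|\ge M/2$ and $n\ge K/(2(N+\tau))$, so

$$b\le2\delta\omega_K,\qquad \beta/n\le16\omega_K^2,\qquad 1/n\le2N_*/K .$$

Write $d=\|x-x^\star\|$, $g=\nabla F(x)$ and $p=\langle g,x-x^\star\rangle\ge\max\{\mu d^2,\|g\|^2/L\}$. For $\eta\le1/(2L(1+\beta))$, the expected squared distance after one epoch is at most

$$\begin{aligned}&d^2-2\eta p+2\eta bd+2\eta^2\big[(1+\beta)\|g\|^2+b^2+\beta\delta^2\big]\\&\qquad\le(1-\eta\mu/2)d^2+3\eta b^2/\mu+2\eta^2\beta\delta^2 .\end{aligned}$$

Put $j_0=\lceil8\kappa(1+\beta)\rceil$, $Y=32\beta\delta^2/\mu^2$ and $e=(\mathbb Ed^2-6b^2/\mu^2)_+$. A step $\eta=4/(\mu j)$ with $j\ge j_0$ gives $e_{\rm new}\le(1-2/j)e+Y/j^2$.

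Keep $j=j_0$ for $\lceil n/2\rceil$ epochs, after which $e\le R_0^2\exp(-n/j_0)+Y/(2j_0)$. Then use $j=j_0,j_0+1,\dots$ and telescope $j^2e_{\rm new}\le(j-1)^2e+Y$. The final error is at most

$$R_0^2\exp(-n/j_0)+2Y/n+6b^2/\mu^2 .$$

Substituting the bounds on $b$, $\beta/n$ and $1/n$ completes the proof. ∎

## Appendix D: Proof of Proposition 2

Take $f_m(x)=\frac\mu2\|x\|^2+\lambda_m\langle\theta,x\rangle$, with $\lambda$ minimizing (4) for $A=\mathcal M$. Draw $\theta\sim\mathcal N(0,r^2I/D)$ with $r=\delta/2$, and gradient noises $\xi\sim\mathcal N(0,\sigma^2I/D)$ with $\sigma<s$. As $D\to\infty$, the bounds $\|\theta\|\le\delta$ and $\|\xi\|\le s$ all hold with probability tending to one. The estimate may be taken bounded, so conditioning on these bounds changes the Bayes risk by $o(1)$.

Condition on $\theta$ and the server's past. The score of $y(k)$ with respect to $\theta$ is

$$\frac D{\sigma^2}\sum_{m\in\mathcal M_k}\lambda_m\,\mathbb E[\xi_m\mid y(k)].$$

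The transmitted vectors are conditionally independent. Hence the mutual information between $\xi_m$ and $y(k)$ is at most $\frac D2\ln(1+\gamma_m^2)$. The Gaussian distortion-rate bound then gives $\mathbb E\|\mathbb E[\xi_m\mid y(k)]\|^2\le\sigma^2\gamma_m^2$.

By Minkowski's inequality and the chain rule, the total Fisher information has trace at most $D^2I_K(\lambda)/\sigma^2$. The prior's has trace $D^2/r^2$. The van Trees inequality [16] bounds the mean squared error below by $D^2$ divided by the sum of these traces, so

$$\mathbb E\|\hat\theta-\theta\|^2\ge\big(r^{-2}+I_K(\lambda)/\sigma^2\big)^{-1}.$$

Since $x^\star=-\theta/(\mu M)$, the lower bound follows as $K\to\infty$ and $\sigma\to s$.

For the upper bound, run Algorithm 1 with projection onto the ball of radius $R_0$. Let device $m$ send $g_m/(GW_m)$ with the fixed value $G=\delta+s+2LR_0$. The estimate $\frac GM\sum_ku_ky(k)$ is unbiased, with variance at most $(G^2+s^2\Gamma)\|u\|^2/M^2$. The first recursion of Appendix C applies with this variance. ∎

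## Appendix E: Proofs of Theorems 3 and 4

We use three observations.

- The sets $\mathcal M_k$ in any $T$ consecutive slots are disjoint. An upper bound on the contribution of such a block to (3) is an upper bound on $T\Phi$.
- For a $T$-periodic flight that selects each device once per period, the contribution of one period is a lower bound on $T\Phi$. Entering and leaving that flight takes bounded time.
- The derivative of $\ln\sqrt{t^2+H^2}$ is at most $1/(2H)$ in absolute value. Hence

$$\text{moving $q$ or $w$ horizontally by $\ell$ changes $\|q-w\|$ by a factor of at most }e^{\ell/(2H)}.\tag{9}$$

*Theorem 3.* Put $U_\lambda(q)=\sum_m\lambda_m/\|q-w_m\|$. Projecting $q$ onto the region above the convex hull of the devices increases no distance. The minimax theorem on this compact region gives

$$1/\operatorname{Cap}=\min_{\lambda\in\mathcal P(\mathcal M)}\max_qU_\lambda(q).\tag{10}$$

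The potential vector of an optimal unit charge lies on the boundary of the convex hull of the vectors $(1/\|q-w_m\|)_m$ in $\mathbb R^M$. By Carathéodory's theorem, $M$ atoms suffice.

Take $\lambda$ optimal in (10). Each slot contributes at most $\rho^2/\operatorname{Cap}^2$ to (3). In a block starting at $q$, bound the sum of squares by the square of the sum. By disjointness and (9), the block contributes at most $e^{v(T-1)/H}\rho^2U_\lambda(q)^2$. With (4), these give both lower bounds.

For the upper bound, let $\sum_j\nu_j\delta_{q_j}$ be an equilibrium charge. Select all devices every $T$ slots, and hover at $q_j$ for $T\lceil n\nu_j\rceil$ slots. Put $u_k=1/(n\rho)$ at the selections made while hovering, and $u_k=0$ elsewhere. Then $W_m\ge1$, and the cost tends to $T\operatorname{Cap}^2/\rho^2$ as $n\to\infty$. ∎

*Theorem 4(a).* More generally, let $P$ have pairwise distances at least $a$, and let $\lambda$ be uniform on $P$. In slot $k$, order the devices of $B_k=P\cap\mathcal M_k$ by their horizontal distances $r_1\le r_2\le\cdots$ from the UAV.

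Packing discs of radius $a/2$ gives $ja^2/4\le(r_j+a/2)^2$. So $r_j\ge a\sqrt j/6$ whenever $r_j\ge a/4$. At most one device is closer than $a/4$; let $i_k\in\{0,1\}$ indicate its presence. Then

$$\sum_{m\in B_k}\frac1{\|q(k)-w_m\|}\le\frac{i_k}H+\frac{12\sqrt{|B_k|}}a .$$

Within a block, $\sum_k|B_k|\le|P|$. The slots with $i_k=1$ involve distinct devices, so the UAV travels at least $a/2$ between them. Therefore

$$T\Phi(\lambda)\le\frac{\rho^2}{|P|^2}\Big(\frac{4\min\{|P|,\,T,\,1+vT/a\}}{H^2}+\frac{288|P|}{a^2}\Big).\tag{11}$$

Taking $a=H$ proves the lower bound.

For the upper bound, maximality lets us assign each device to a point of $P$ within distance $H$. Serve each group from above its point. For every probability vector $\lambda$, the Cauchy–Schwarz inequality shows that a period contributes at least $\rho^2/(2H^2|P|)$.

*Theorem 4(b).* Let $\lambda_m$ be the fraction of $\Omega$ occupied by the Voronoi cell of device $m$. Suppose that the cells selected in slot $k$ have total area $\pi s_k^2$. Among sets of this area, the integral of $1/\|q-x\|$ is largest on the disc below $q$, where it equals $2\pi s_k^2/(\sqrt{s_k^2+H^2}+H)$. By (9), the slot contributes at most

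$$\frac{4e^{\Delta/H}\rho^2s_k^4}{R^4\big(\sqrt{s_k^2+H^2}+H\big)^2}\le\frac{4e^{\Delta/H}\rho^2}{\big(\sqrt{R^2+H^2}+H\big)^2}\cdot\frac{s_k^2}{R^2}.$$

Summing over a block, where $\sum_ks_k^2\le R^2$, gives the lower bound.

For the converse, fix $\epsilon'>0$. By Vitali's covering theorem, finitely many disjoint discs fill at least a fraction $1-\epsilon'$ of a square. Tile the plane with this pattern. Shrink it until, under every translation, the discs meeting $\Omega$ have total area at most $(1+\epsilon')|\Omega|$.

The number of these discs is bounded, so for large $T$ the UAV can visit all their centers in each period. Serve each disc from above its center. Let $r_j$ be the radius of disc $j$, and let $U_j$ be the sum of $\lambda_m/\|q-w_m\|$ over its devices. For any probability vector $\lambda$ and any translation,

$$\frac{T\Phi(\lambda)}{\rho^2}\ge\sum_jU_j^2\ge\frac{\pi\big(\sum_jr_jU_j\big)^2}{(1+\epsilon')|\Omega|}.$$

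Now translate uniformly at random. The average of $r/\|q-x\|$ over a disc of radius $r$ is $2(\sqrt{r^2+H^2}-H)/r\ge2(1-H/r)$. Hence

$$\mathbb E\sum_jr_jU_j\ge2(1-\epsilon')(1-H/r_{\min}),$$

where $r_{\min}$ is the smallest radius and $H<r_{\min}$. Some translation attains this value. Choose $\epsilon'$ small, then $H$ small, and apply (4). ∎

## Appendix F: Proofs of Corollaries 1 and 2

*Corollary 1.* For $\Delta\le R$, the quantity $\rho^2\mathcal C_{\rm fix}^2/T$ lies between $(R-\Delta)^2+H^2$ and $R^2+H^2$. The upper estimate holds for every $\Delta$. The third row and its sharpness now follow from Theorem 4(b).

For the second row, we use the classical potential of a conducting disc with unit charge [17]. At radial coordinate $t$ and height $H$, it equals

$$\frac1R\arcsin\frac{2R}{\sqrt{(t+R)^2+H^2}+\sqrt{(t-R)^2+H^2}} .$$

This is at most $\varphi/R$ for all $t$, and at least $R^{-1}\arcsin\frac R{R+H}$ for $t\le R$. Moving the charge to the nearest devices gives a test vector in (10). Lifting it to the flight plane and scaling gives a feasible measure in (6). Therefore

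$$e^{-\Delta/(2H)}\frac R\varphi\le\operatorname{Cap}\le\frac{R}{\arcsin\frac R{R+H}}.$$

In the stated limit, $\operatorname{Cap}/R\to2/\pi$. Theorem 3 gives the second row and its sharpness.

For an aligned policy, let $B_k$ be the set of transmitting devices with $\chi_m\ne0$ in (8). Their common coefficient gives the stronger bound

$$|\alpha_k|\le\frac{\lambda(B_k)\min_{m\in B_k}\gamma_m}{(1-3\epsilon)\delta}.$$

Use the Voronoi weights, and write $\lambda(B_k)=s_k^2/R^2$. The closed cells of $B_k$ contain a point at horizontal distance at least $s_k$ from the UAV. By (9),

$$\Big(\lambda(B_k)\min_{m\in B_k}\gamma_m\Big)^2\le\frac{e^{\Delta/H}\rho^2s_k^4}{R^4(s_k^2+H^2)}\le\frac{e^{\Delta/H}\rho^2}{R^2+H^2}\cdot\frac{s_k^2}{R^2}.$$

Sum over blocks and use the result in place of $I_K$ in Lemma 3. The asymptotic constant of aligned policies is then at least $e^{-\Delta/H}\delta^2\mathcal C_{\rm fix}^2/(\mu M)^2$. A fixed server with channel inversion attains gain $1$. ∎

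*Corollary 2.* Here $\rho^2\mathcal C_{\rm fix}^2\asymp Ta^2M$, so (11) with $P=\mathcal M$ gives the upper bound on $\mathcal G$. Hovering gives $\mathcal G\ge1$.

For the remaining term, put $h=\lceil a/v\rceil$ and $n'=\min\{M,1+\lfloor T/(2h)\rfloor\}$, so that $n'\ge n_v/5$. Cut a row-by-row snake through the grid into at most $2M/n'$ runs of at most $n'$ devices. The UAV can traverse any run and return within $T$ slots, serving each of its devices from directly above.

For any probability vector $\lambda$, some run has mass at least $n'/(2M)$. On that run $\sum_m\lambda_m^2\ge n'/(4M^2)$, and hence $T\Phi(\lambda)\ge\rho^2n'/(4M^2H^2)$. By (4), $\mathcal G\ge c\,n_va^2/(MH^2)$. ∎
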